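# Contact triviality of subanalytic families of Clarke subdifferentials and singular Legendrians

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove an isotopy theorem of Thom–Hardt type in contact geometry. Consider a bounded subanalytic family of compact isotropic sets, with arbitrary singularities, in a manifold with a real-analytic contact form. Its members fall into finitely many classes under ambient homeomorphisms that are bi-Lipschitz for the Carnot–Carathéodory distance and are smooth contactomorphisms off the sets. If the sets lie in the contactization of an exact symplectic manifold and project injectively, their projections fall into finitely many classes under Hamiltonian homeomorphisms. Both results apply, over compact sets, to the Clarke subdifferentials of subanalytic Lipschitz functions. We also show that every closed subanalytic isotropic germ is contact homeomorphic to a cone. The proofs combine Pawłucki's Puiseux theorem with the Fefferman–Shvartsman finiteness principle. Three examples mark the limits of the results.

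**Key words** Clarke subdifferential, subanalytic set, singular Legendrian, isotopy lemma, Lipschitz selection.

**AMS Subject Classification** *Primary* 32B20; *Secondary* 49J52, 53D10, 58A35

## 1 Introduction

Bolte, Daniilidis, Lewis and Shiota [3] proved that a locally Lipschitz subanalytic function $f$ takes a single value on each component of its Clarke critical set. Applied to all analytic perturbations of $f$, their theorem says that the contact form $\alpha=du-\langle p,dx\rangle$ vanishes along the *Clarke jet*
$$J^\circ f=\{(x,p,f(x)):\ p\in\partial^\circ f(x)\}.$$
Thus $J^\circ f$ is a singular *isotropic* set. Later work described such sets through a projection formula [4] and computed their dimension [6].

A Sard theorem is usually paired with an isotopy theorem: there are few critical values, and nothing changes between them. We look for the second statement. When $f_t$ depends subanalytically on $t$, is the first-order geometry of $f_t$ constant between finitely many parameter values?

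The theorems of Hardt [12], Mostowski [16], Parusiński [17] and Valette [20] trivialize the sets $J^\circ f_t$, the last three in a bi-Lipschitz way. These trivializations ignore $\alpha$, which is what ties subgradients to values. Isotopies of *smooth* closed isotropic submanifolds do extend to contact isotopies [9, Section 2.6]. For singular sets there are Darboux-type and neighbourhood theorems (Givental [10], Karshon–Tukachinsky–Zimhony [13]), but they start from a smooth equivalence or from smooth local models, which subanalytic families generally lack. Invariance theorems for deformations of singular Legendrians therefore take some form of contact triviality as a hypothesis: see Ganatra–Pardon–Shende [8, Theorem 1.4] and Zhou [23].

Our main result (Theorem 10) states that a bounded subanalytic family of compact isotropic sets is contact trivial over each piece of a finite partition of the parameter set. Nothing is assumed about the singularities. The trivializations are smooth contactomorphisms of the complements, as required in [8], and they are bi-Lipschitz for the Carnot–Carathéodory distance. On a bounded part of a Clarke jet this distance is comparable to
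$$|x'-x|+|p'-p|+\big|f(x')-f(x)-\tfrac12\langle p+p',x'-x\rangle\big|^{1/2}.$$
It follows that compact semialgebraic Legendrians of bounded complexity have finitely many contact types in this sense. Section 5 gives a symplectic version for sets with a subanalytic primitive, such as graphs of Clarke subdifferentials. Section 6 gives a contact version of the conic structure theorem [15].

The proof in [3] perturbs one path by means of Pawłucki's theorem. We move a fixed finite number of paths at once, and their velocities satisfy Whitney's compatibility conditions on the Heisenberg group. Isotropy determines the values of the Hamiltonian. Choosing its gradient is then a Lipschitz selection problem, which by the theorem of Fefferman and Shvartsman [7] can be tested on boundedly many points.

Several ingredients have known sources. The reduction of $C^{1,1}$ extension to Lipschitz selection is due to Brudnyi and Shvartsman (see [7]). Testing Lipschitz vector fields on arcs, and bounds such as (6) below, belong to the theory of Lipschitz stratifications [16, 17, 18]. Lemmas 7 and 8 adapt Whitney's theorem on Carnot groups [22] and the Korányi–Reimann flows [14]. Section 5 uses Verdier's idea of rugosity [21].

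## 2 Preliminaries

Subanalytic means globally subanalytic, and subanalytic subsets of manifolds are taken relatively compact. We use freely stability under first-order definitions, analytic cell decomposition, definable choice, analytic curve selection and Hardt triviality [2, 5]. Smooth means $C^\infty$. The letter $C$ denotes constants that may change from line to line.

Let $J=\mathbb R^N\times\mathbb R^N\times\mathbb R$, with $\alpha=du-\langle p,dx\rangle$. We use the coordinates $y=(w,a)$, where $w=(x,p)$ and $a=u-\frac12\langle p,x\rangle$. With $\omega(w,w')=\langle x,p'\rangle-\langle p,x'\rangle$ we have $\alpha=da+\frac12\omega(w,dw)$. We also evaluate $\omega$ on tangent vectors, through their $w$-components. Put
$$A(y,y')=\alpha_y(y'-y)=u'-u-\tfrac12\langle p+p',x'-x\rangle,\qquad d(y,y')=\max\{|w'-w|,\,|A(y,y')|^{1/2}\}. \tag{1}$$
The identity $A(y,y'')=A(y,y')+A(y',y'')-\frac12\omega(w'-w,w''-w')$ shows that $d$ is a distance. On bounded sets, $|y'-y|\le Cd$ and $d^2\le C|y'-y|$. The Heisenberg translations
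$$\tau_{(w_0,a_0)}(w,a)=\big(w_0+w,\ a_0+a-\tfrac12\omega(w_0,w)\big)$$
preserve $\alpha$ and $d$. The dilations $\delta_r(w,a)=(rw,r^2a)$ multiply $d$ by $r$.

We record a tangent vector $\xi$ at $y$ as the pair $(v,h)$, where $v$ is its $w$-component and $h=\alpha(\xi)$. If $y$ and $y'$ move with velocities $(v,h)$ and $(v',h')$, then differentiating (1) gives
$$\dot A=h'-h+\tfrac12\,\omega(v+v',\,w'-w). \tag{2}$$

Let $Y$ be a real-analytic manifold with an analytic contact form $\alpha_Y$. Take a closed analytic embedding $q:Y\to\mathbb R^N$ [11], and write $\alpha_Y=-\langle p,dq\rangle$ with $p$ tangent to $q(Y)$. Then $(x,p,u)=(q,p,0)$ embeds $Y$ in $J$ and pulls $\alpha$ back to $\alpha_Y$. We may therefore assume throughout:

> $Y$ is a closed analytic submanifold of $J$ on which $\alpha$ is a contact form.

By the ball-box theorem [1], the restriction of $d$ to $Y$ is locally bi-Lipschitz equivalent to any Carnot–Carathéodory distance of $Y$. Unless stated otherwise, bi-Lipschitz refers to $d$.

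**Definition 1 (isotropic family)** A subanalytic subset of $Y$ is *isotropic* if $\alpha$ vanishes along every analytic arc in it. By curve selection, this holds exactly when $\alpha$ vanishes on all its tangent cones. An *isotropic family* over a bounded subanalytic set $P\subset\mathbb R^l$ is a bounded subanalytic set $\Lambda\subset Y\times P$ whose fibres $\Lambda_t$ are compact and isotropic.

**Proposition 2 (Clarke jets)** *Let $U\subset\mathbb R^N$ be open, let $K\subset U$ be compact and subanalytic, and let $f:U\times P\to\mathbb R$ be bounded and subanalytic. Assume that the functions $f_t$ have a common Lipschitz constant. Then the sets $J^\circ f_t\cap\{x\in K\}$ form an isotropic family.*

**Proof.** The fibres are compact and uniformly bounded. Carathéodory's theorem gives a first-order definition of the family, so it is subanalytic.

Let $(x(s),p(s),u(s))$ be an analytic arc in a fibre. If $x$ is constant, so is $u$. Otherwise, near a point where $\dot x\ne0$, there is an analytic function $g$ with $\nabla g(x(s))=p(s)$. Indeed, in coordinates $(s,x'')$ that straighten the arc, take $g=\int p_1\,ds+\langle p''(s),x''\rangle$. The points $x(s)$ are Clarke critical for $f_t-g$. By [3, Theorem 7] this function is constant along the arc, so $\dot u=\langle p,\dot x\rangle$. □

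We shall need two known results. The first is combined here with analytic cell decomposition.

**Lemma 3 (Puiseux theorem with parameters)** ([19]) *Let $V\subset\mathbb R^l$ be an open ball and let $g:V\times(0,1)\to\mathbb R^k$ be bounded and subanalytic. There are a ball $V'\subset V$, an integer $q\geq1$ and $\varepsilon>0$ such that $g(t,s^q)$ extends analytically from $V'\times(0,\varepsilon)$ to $V'\times(-\varepsilon,\varepsilon)$.*

**Theorem 4 (finiteness principle)** ([7, Theorem 1.1]) *Let $F$ assign a nonempty compact convex subset of $\mathbb R^k$ to each point of a metric space. If the restriction of $F$ to every set of at most $2^k$ points has an $L$-Lipschitz selection, then $F$ has a $C_kL$-Lipschitz selection, where $C_k$ depends only on $k$.*

## 3 Regular fields

For $z=(y,t)$ and $z'=(y',t')$ in $J\times\mathbb R^l$, put
$$d(z,z')=\max\{d(y,y'),\,|t'-t|^{1/2}\}.$$
Translations now include those in $t$, and $\delta_r$ multiplies $t$ by $r^2$.

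**Definition 5 (regular field)** A field $\xi=(v,h)$ on $E\subset J\times\mathbb R^l$ is *$L$-regular* if, for all $z,z'\in E$,
$$|v(z')-v(z)|\le L\,d(z,z'),\qquad |h(z')-h(z)+\omega(v(z),w'-w)|\le L\,d(z,z')^2. \tag{3}$$
It is *regular* if this holds for some $L$.

To each $z\in E$ we attach the affine function $T_z(w')=h(z)-\omega(v(z),w'-w)$. From (3),
$$|T_z(w'')-T_{z'}(w'')|\le L\,d(z,z')\,\big(d(z,z')+|w''-w'|\big). \tag{4}$$

**Remark 1** (a) The contact field of a smooth Hamiltonian $H(\cdot,t)$ is $X_H=(v,H)$, where $v$ is defined by $dH(e)=-\omega(v,e)$ for $e\in\ker\alpha$.

(b) We have $y'-y=e+A(y,y')\partial_a$ with $e\in\ker\alpha_y$. Taylor's formula therefore shows that $X_H$ is $CM$-regular on the unit ball of $d$ if $H$ has $C^2$ norm at most $M$ there. The regularity constant is unchanged by translations and by the substitution $H\mapsto r^{-2}H\circ\delta_r$.

(c) Conversely, a smooth regular field equals $X_h$. To see this, take $y'=y+se$ in (3), with $e\in\ker\alpha_y$, and let $s\to0$.

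(d) A locally regular field with compact support is regular, since pairs at distance bounded below satisfy (3) by boundedness.

Set $m=(2N+1)2^{2N}+1$.

**Lemma 6 (selection)** *Let $h:E\to\mathbb R$, and let $F(z)\subset\mathbb R^{2N}$ be closed and convex for each $z\in E$. Suppose that on every subset of $E$ with at most $m$ points there is a selection $v$ of $F$ such that $|v|\le L$ and $(v,h)$ is $L$-regular. Then $F$ has a selection $v$ on $E$ such that $(v,h)$ is regular.*

**Proof.** Let $F'(z)$ be the set of $v\in F(z)$ with $|v|\le L$ that satisfy the second inequality of (3) for all $z'\in E$. It is compact and convex.

Fix $z_1,\dots,z_k\in E$ with $k\le2^{2N}$. For $z'\in E$, let $Q_{z'}\subset\mathbb R^{2Nk}$ be the set of $L$-Lipschitz selections of $F$ on $\{z_1,\dots,z_k\}$ that are bounded by $L$ and satisfy the second inequality of (3) for each pair $(z_i,z')$. These sets are compact and convex. Any $2Nk+1$ of them meet, because $k+2Nk+1\le m$. By Helly's theorem they all meet.

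Hence $F'$ has nonempty values and satisfies the hypothesis of Theorem 4. Any Lipschitz selection of $F'$ has the required property. □

**Lemma 7 (extension)** *A regular field on a compact set $E$ extends to a compactly supported regular field $X$ on $J\times\mathbb R^l$ that is smooth off $E$. Moreover, $X$ is a uniform limit of smooth contact fields supported in a fixed compact set.*

**Proof.** We may assume $E\neq\emptyset$. Let $L$ be the regularity constant and let $\sigma=d(\cdot,E)$.

Take a maximal disjoint family of balls $B(c_j,\sigma(c_j)/100)$ with $c_j\notin E$. The balls $B(c_j,\sigma(c_j)/40)$ then cover the complement of $E$. By translating, dilating and normalizing one bump function, we obtain a Whitney partition of unity $(\theta_j)$, with $\theta_j$ supported in $B(c_j,\sigma(c_j)/20)$. Let $z_j\in E$ be nearest to $c_j$.

For $c\notin E$, call $j$ *relevant* if the support of $\theta_j$ meets $B_c=B(c,\sigma(c)/2)$. For such $j$, the number $\sigma(c_j)$ is comparable to $\sigma(c)$, and $d(c,z_j)\le C\sigma(c)$. Comparing volumes shows that there are at most $C$ relevant indices. After $B_c$ is rescaled to the unit ball, the functions $\theta_j$ have $C^2$ norm at most $C$.

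Off $E$, define $X=X_H$ with
$$H=\sum_j\theta_jT_{z_j}. \tag{5}$$
Let $z\in E$ be nearest to $c$. By (4), the function $H-T_z=\sum_j\theta_j(T_{z_j}-T_z)$ has rescaled $C^2$ norm at most $CL\sigma(c)^2$ on $B_c$. By Remark 1(b), $X$ is $CL$-regular on $B_c$. The same bound shows that it is $CL$-regular on the pair $\{c,z\}$.

It remains to treat pairs with $d(c,c')\ge\frac12\max\{\sigma(c),\sigma(c')\}$. Let $z,z'$ be nearest points of $E$. Each step of the chain $c,z,z',c'$ has length at most $5d(c,c')$, so (3) follows by adding the estimates for the three steps and using (4).

Thus $X$ is $CL$-regular. Multiplying $H$ by a cutoff equal to $1$ near $E$ gives compact support and preserves regularity, by Remark 1(b) and (d).

Finally, average $(v,h)(\tau_gy,t+t')$ against a smooth approximate identity in $(g,t')$. These group convolutions are smooth and converge uniformly to $X$. They are regular because (3) is convex and translation invariant. By Remark 1(c) they are contact fields. □

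For $y\in Y$ and $\xi\in T_yJ$, let $\Pi\xi$ be the unique vector of $T_yY$ such that
$$\alpha(\Pi\xi)=\alpha(\xi),\qquad \omega(\Pi\xi-\xi,e)=0\quad\text{for all } e\in T_yY\cap\ker\alpha .$$
The map $\Pi$ depends smoothly on $y$ and fixes $T_yY$. It sends $X_H$ to the contact field of $H|_Y$.

**Lemma 8 (integration)** *(i) If $X$ is regular with compact support, then $\Pi X$ is regular on $Y\times\mathbb R^l$.*

*(ii) Let $X_s$, $0\le s\le1$, be a continuous, compactly supported, time-dependent field on $Y$, with each $X_s$ being $L$-regular. Then its trajectories are unique, and its flow is bi-Lipschitz uniformly in $s$.*

**Proof.** (i) We may work on a compact set. There $v$ and $h$ are Lipschitz for $d$, which gives the first inequality of (3) for $\Pi X$. For $y,y'\in Y$, the chord $y'-y$ lies within $Cd^2$ of $T_yY$, and $|\alpha_y(y'-y)|\le d^2$. So it lies within $Cd^2$ of $T_yY\cap\ker\alpha$. Hence $\omega(\Pi X-X,y'-y)=O(d^2)$, which gives the second inequality.

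(ii) Along two trajectories put $D=|w'-w|^4+A(y,y')^2$, so that $d^4\le D\le2d^4$. By (2) and (3), $|\dot A|\le\frac32Ld^2$. Therefore $|\dot D|\le7LD$, and Gronwall's lemma applies in both directions of time. □

## 4 A contact isotopy theorem for subanalytic isotropic families

Let $\Lambda$ be an isotropic family over an *open* set $P\subset\mathbb R^l$. Partition $\Lambda$ into finitely many subanalytic analytic manifolds, called strata. If $z=(y,t)$ lies in the stratum $S$, a *lift* of $e\in\mathbb R^l$ at $z$ is a vector $\xi\in T_yY$ with $(\xi,e)\in T_zS$. For $B\subset P$ write $\Lambda_B=\Lambda\cap(Y\times B)$.

**Lemma 9 (generic regular lifts)** *There is a dense open subanalytic set $P_0\subset P$ with the following properties.*

*(i) $\Lambda_{P_0}$ is closed in $Y\times P_0$, and over $P_0$ the map $t$ is a submersion on every stratum.*

*(ii) Each point of $P_0$ is the centre of a closed ball $B\subset P_0$ such that every coordinate vector $e$ has a regular field of lifts on $\Lambda_B$.*

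**Proof.** Apply Hardt triviality to the pair $(\operatorname{cl}\Lambda,\Lambda)$, and Sard's theorem to the strata. Since the fibres are compact, (i) holds after removing a closed nowhere dense subanalytic set. We assume this done, and fix $e$.

Two lifts of $e$ at $z\in S$ differ by a vector tangent to the manifold $S_t\subset\Lambda_t$. By isotropy they give the same value $h(z)$ to $\alpha$. Their $v$-components form an affine space $F(z)$.

Call an $m$-tuple of points of $\Lambda$ *$s$-bad* if it carries no $(1/s)$-regular field of lifts of $e$ with $|v|\le1/s$. Call $t\in P$ *bad* if for every $s\in(0,1)$ there is an $s$-bad tuple $(y_i,t_i)$ with $|t_i-t|\le s$ for all $i$. The bad parameters form a subanalytic set. If $t$ is not bad, Lemma 6 gives a regular field of lifts over a ball around $t$. It therefore suffices to prove that the bad set has empty interior.

Suppose that it contains a ball $V$. Definable choice gives $s$-bad tuples
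$$z_i(t,s)=(y_i(t,s),\,t_i(t,s)),\qquad |t_i(t,s)-t|\le s,$$
depending subanalytically on $(t,s)\in V\times(0,1)$. Apply Lemma 3 to these maps and to the indices of the strata containing them. After shrinking $V$ and replacing $s$ by $s^q$, we obtain:

- each $z_i$ is analytic on $V\times(-\varepsilon,\varepsilon)$, and $t_i(t,0)=t$;
- for $s>0$, each $z_i$ stays in one stratum, and the tuple is $s^q$-bad.

Consider the finitely many analytic functions $g$ given by $A(y_i,y_j)$ and by the coordinates of $w_i-w_j$ and $t_i-t_j$. Each one that is not identically zero has the form $s^kg_0(t,s)$, with $g_0(\cdot,0)\not\equiv0$. Choose $t_0\in V$ at which none of the functions $g_0(\cdot,0)$ vanishes. Near $(t_0,0)$, every $g$ then satisfies
$$|\partial_tg|\le C|g|. \tag{6}$$

Near that point $\partial_tt_i$ is close to the identity. Put
$$e_i=(\partial_tt_i)^{-1}e,\qquad \xi_i=(v_i,h_i)=(\partial_ty_i)\,e_i .$$
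The vectors $\xi_i$ are bounded, and for $s>0$ they are lifts of $e$ at $z_i$. By (6), $|e_i-e_j|\le C|t_i-t_j|$. Hence
$$|v_j-v_i|\le|\partial_t(w_j-w_i)\,e_i|+|(\partial_tw_j)(e_j-e_i)|\le C\big(|w_j-w_i|+|t_j-t_i|\big)\le C\,d(z_i,z_j).$$

Now differentiate $A(y_i,y_j)$ with respect to $t$ in the direction $e_i$. The velocity of $y_i$ is $\xi_i$, and that of $y_j$ is $\xi_j+O(|t_j-t_i|)$. By (2) and (6),
$$\big|h_j-h_i+\tfrac12\omega(v_i+v_j,\,w_j-w_i)\big|\le C\big(|A(y_i,y_j)|+|t_j-t_i|\big)\le C\,d(z_i,z_j)^2 .$$
Replacing $\frac12(v_i+v_j)$ by $v_i$ costs at most $Cd(z_i,z_j)^2$.

So the lifts $\xi_i$ are bounded by $C$ and are $C$-regular, with $C$ independent of $s$. For small $s$ this contradicts $s^q$-badness. □

**Theorem 10 (main result)** *Let $Y$ be a real-analytic manifold with an analytic contact form, and let $\Lambda\subset Y\times P$ be an isotropic family. Then $P$ has a finite partition into connected subanalytic analytic manifolds with the following property. For every smooth path $\gamma:[0,1]\to P$ lying in one piece, there is a compactly supported isotopy $(\varphi_s)$ of homeomorphisms of $Y$, with $\varphi_0=\mathrm{id}$, such that:*

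*(i) $\varphi_s(\Lambda_{\gamma(0)})=\Lambda_{\gamma(s)}$;*

*(ii) $\varphi_s$ is bi-Lipschitz for the Carnot–Carathéodory distance, uniformly in $s$;*

*(iii) for $y\notin\Lambda_{\gamma(0)}$, $\varphi_s(y)$ is smooth in $(y,s)$, and $\varphi_s:Y\setminus\Lambda_{\gamma(0)}\to Y\setminus\Lambda_{\gamma(s)}$ is a contactomorphism;*

*(iv) $(\varphi_s)$ is a uniform limit of smooth contact isotopies of $Y$.*

*The partition and the isotopies can be chosen so that (i) also holds for finitely many prescribed subanalytic subsets of $\Lambda$.*

**Proof.** We argue by induction on $\dim P$, the case of dimension zero being trivial. By cell decomposition we may assume that $P$ is open in $\mathbb R^l$. Choose the strata so that each prescribed subset is a union of strata, and let $P_0$ be given by Lemma 9. The induction hypothesis covers $P\setminus P_0$. The remaining pieces are the components of $P_0$.

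Let $\gamma$ be a path in $P_0$. Cover it by the interiors of finitely many balls $B_\nu$ as in Lemma 9. Take a smooth partition of unity $(\chi_\nu)$ on $[0,1]$ subordinate to their preimages. Let $X^{\nu,k}$ be the extension, by Lemma 7, of the regular lift of the $k$-th coordinate vector on $\Lambda_{B_\nu}$. Define on $Y$
$$X_s=\sum_{\nu,k}\chi_\nu(s)\,\dot\gamma_k(s)\,\Pi X^{\nu,k}(\cdot,\gamma(s)). \tag{7}$$
By Lemma 8, this field has unique trajectories and a flow $\varphi_s$ satisfying (ii). At each point of $\Lambda_{\gamma(s)}$, the vector $X_s$ is a lift of $\dot\gamma(s)$.

Let $S$ be a stratum. Since $t|_S$ is a submersion over $P_0$, the set
$$S_\gamma=\{(y,s):(y,\gamma(s))\in S\}$$
is a smooth manifold, with boundary over $s=0,1$. The continuous field $(X_s,1)$ is tangent to it. Peano's theorem gives local trajectories inside $S_\gamma$, and by uniqueness these are trajectories of the flow.

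So, for any trajectory, the set of times spent in $S_\gamma$ is open in $[0,1]$. The union of these disjoint sets over all strata is closed, by Lemma 9(i). By connectedness, a trajectory either stays in one stratum or never meets $\Lambda$. This proves (i) and the last assertion.

Off $\Lambda$, the field (7) is smooth in $(y,s)$ and is a contact field, which gives (iii). Finally, insert in (7) the smooth approximations of Lemma 7. Their flows converge uniformly to $(\varphi_s)$, because the limit field has unique trajectories. This gives (iv). □

In particular, a one-parameter family is contact trivial between finitely many exceptional values.

Call two compact isotropic sets *equivalent* if a compactly supported bi-Lipschitz homeomorphism of $Y$ maps one onto the other and restricts to a contactomorphism of their complements.

**Corollary 11 (finitely many types)** *For given $N$ and $k$, the compact isotropic subsets of $\mathbb R^{2N+1}$ defined by sign conditions on at most $k$ polynomials of degree at most $k$ form finitely many equivalence classes.*

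**Proof.** A dilation brings such a set into the unit ball without changing the degrees. On a compact set, this dilation is induced by a compactly supported smooth contact isotopy. Normalize the coefficients to be bounded. For each of the finitely many Boolean formulas, the coefficients that define a compact isotropic subset of the unit ball form a semialgebraic set, by the tangent cone criterion of Definition 1. Apply Theorem 10 over this set. □

**Corollary 12 (homogeneity)** *A compact subanalytic isotropic set $\Lambda_0\subset Y$ has a finite partition into subanalytic manifolds such that any point can be sent to any other point of the same piece by a self-equivalence of $\Lambda_0$.*

**Proof.** Apply Theorem 10 to the constant family $\Lambda_0\times\Lambda_0$ over $P=\Lambda_0$, prescribing the diagonal. □

**Remark 2** Theorem 10 applies to the Clarke jets of Proposition 2. For a one-parameter family, the Hamiltonian $H=\alpha(X)$ satisfies $\partial_tf=H_t(x,\nabla_xf,f)$ at the points over $K$ where $f$ is smooth in $(x,t)$. Between exceptional values, $f_t$ thus solves a Hamilton–Jacobi equation whose characteristics are unique and carry all Clarke subgradients over $K$. We do not claim that $\varphi_s$ is subanalytic, or that it respects the projection to $x$.

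## 5 Subdifferential graphs and Hamiltonian homeomorphisms

Let $W$ be a real-analytic manifold with an analytic one-form $\lambda$ such that $d\lambda$ is symplectic. Let $Y=W\times\mathbb R$, with contact form $du+\lambda$. Embedding $W$ as in Section 2, we may assume that $W\subset\mathbb R^{2N}$ and $Y=W\times\mathbb R\subset J$.

Throughout this section, $\Lambda$ is an isotropic family in $Y$ such that *each $\Lambda_t$ projects injectively to $W$*. We denote the image by $\Gamma_t$. In Proposition 2, $\Gamma_t$ is the graph of $\partial^\circ f_t$ over $K$.

**Lemma 13 (area inequality)** *For each $z_*=(y_*,t)\in\Lambda$ there is a constant $\kappa\geq 1$ such that*
$$|A(y,y')|\le\kappa\,\big(|w-w_*|+|w'-w_*|\big)\,|w'-w|\qquad\text{for all }y,y'\in\Lambda_t .$$

**Proof.** By injectivity, $A=0$ when $w=w'$. If the lemma fails, curve selection gives analytic arcs $y(s),y'(s)$ in $\Lambda_t$ along which the quotient of $|A|$ by $(|w-w_*|+|w'-w_*|)\,|w'-w|$ tends to infinity as $s\downarrow0$.

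Since $A$ is bounded, $w(0)=w'(0)$, so $A$ vanishes at $s=0$. Analyticity gives, for small $s>0$,
$$|A|\le Cs|\dot A|,\qquad s|\dot w|\le C|w-w_*|,\qquad s|\dot w'|\le C|w'-w_*|.$$
By isotropy and (2), $|\dot A|\le\frac12(|\dot w|+|\dot w'|)\,|w'-w|$. So the quotient is bounded, a contradiction. □

**Theorem 14 (symplectic triviality)** *Under the assumptions of this section, $P$ has a finite partition into connected subanalytic analytic manifolds with the following property. For every smooth path $\gamma$ in one piece, there is a compactly supported Hamiltonian $H_s$ on $W$, continuous in $(w,s)$ together with its $w$-differential, whose Hamiltonian field has unique trajectories. Its flow $\psi_s$ maps $\Gamma_{\gamma(0)}$ onto $\Gamma_{\gamma(s)}$, is a smooth symplectomorphism between the complements, and is a uniform limit of smooth Hamiltonian isotopies.*

**Proof.** The least constant $\kappa(z_*)$ in Lemma 13 is a subanalytic function on $\Lambda$. Follow the proof of Theorem 10, choosing the strata so that $\kappa$ is continuous on each.

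Fix a ball $B$ and a regular lift $(v,h)$ on $\Lambda_B$. By injectivity, we may regard $(v,h)$ as defined on the projection $\Gamma_B\subset\mathbb R^{2N}\times\mathbb R^l$. Form the sum (5) again, now with a Whitney partition of the complement of $\Gamma_B$ for the distance $\max\{|w'-w|,|t'-t|^{1/2}\}$. This gives a function $H(w,t)$, smooth off $\Gamma_B$. Define $Z$ there by $d_wH=-\omega(Z,\cdot)$. On $\Gamma_B$ put $H=h$ and $Z=v$.

We claim that for $z_*=(y_*,t)\in\Lambda_B$ and $\rho=|w-w_*|\le1$,
$$|Z(w,t)-v(z_*)|\le C\kappa\rho,\qquad |H(w,t)-T_{z_*}(w)|\le C\kappa\rho^2, \tag{8}$$
where $\kappa=\kappa(z_*)$ and $C$ does not depend on $z_*$ or $w$.

If $w$ is the projection of $y\in\Lambda_t$, Lemma 13 gives $d(y,y_*)^2\le\kappa\rho^2$, and (8) follows from (3).

Otherwise, let $\sigma\le\rho$ be the distance from $(w,t)$ to $\Gamma_B$. The relevant points $z_j=(y_j,t_j)$ satisfy $|w_j-w|\le C\sigma$ and $|t_j-t|\le C\sigma^2$. Following the contact flow along the segment from $t_j$ to $t$, we find $\bar y_j\in\Lambda_t$ with $|\bar y_j-y_j|\le C\sigma^2$. Thus $d(z_j,(\bar y_j,t))\le C\sigma$. Lemma 13, applied to the points $\bar y_j$ and $y_*$, now yields
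$$d(z_i,z_j)^2\le C\kappa\rho\sigma,\qquad d(z_j,z_*)^2\le C\kappa\rho^2$$
for all relevant $i,j$. By (3) and (4),
$$|v(z_j)-v(z_*)|\le C\kappa\rho,\qquad |T_{z_j}(w)-T_{z_*}(w)|\le C\kappa\rho^2,\qquad |T_{z_j}(w)-T_{z_i}(w)|\le C\kappa\rho\sigma .$$
The middle bound gives the second part of (8). For the first part, fix a relevant $i$ and write
$$d_wH=\sum_j\theta_j\,dT_{z_j}+\sum_j(T_{z_j}-T_{z_i})\,d_w\theta_j .$$
Since $|d_w\theta_j|\le C/\sigma$, the claim follows.

Each point of $\Lambda_B$ lies on a continuous local section $t\mapsto z_*(t)$ of its stratum, along which $\kappa$ is locally bounded. So (8) shows that $H$ and $Z$ are continuous for $t\in B$, and that $d_wH=-\omega(Z,\cdot)$ holds on $\Gamma_B$ too.

Cut $H$ off away from $\Gamma_B$, restrict it to $W$, and combine these Hamiltonians with the coefficients of (7). This defines $H_s$. Restriction replaces $Z$ by its $\omega$-orthogonal projection to $TW$. That projection is smooth and fixes the vectors $v(z_*)$, so the first estimate of (8) persists for the Hamiltonian field $Z_s$ of $H_s$.

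On $\Gamma_{\gamma(s)}$, the field $Z_s$ is the $w$-component of (7). Hence through each point of $\Gamma_{\gamma(s)}$ passes a trajectory $w_*(\cdot)$ of $Z_s$, defined on $[0,1]$, which is the projection of a contact trajectory. The latter stays in one stratum, so $\kappa$ is bounded along it. Therefore
$$|Z_s(w)-Z_s(w_*(s))|\le C|w-w_*(s)|$$
near this trajectory. By Gronwall's lemma, no other trajectory meets it. Elsewhere $Z_s$ is smooth.

So all trajectories are unique. The flow carries $\Gamma_{\gamma(0)}$ onto $\Gamma_{\gamma(s)}$, and it is smooth and symplectic on the complement. Mollifying the Hamiltonians before restriction gives smooth Hamiltonian fields that converge uniformly to $Z_s$. Their flows converge uniformly by uniqueness. □

## 6 A contact conic structure theorem

By the analytic Darboux theorem, the following local result holds in any analytic contact manifold.

**Theorem 15 (conic structure)** *Let $\Lambda\subset J$ be a compact subanalytic isotropic set containing $0$. There are a closed cone $\Sigma\subset\{a=0\}$ and a homeomorphism $\Phi:O\to O'$ between neighbourhoods of $0$, fixing $0$, such that $\Phi(\Lambda\cap O)=\Sigma\cap O'$. The map $\Phi$ is locally bi-Lipschitz on $O\setminus\{0\}$, and it is a smooth contactomorphism from $O\setminus\Lambda$ onto $O'\setminus\Sigma$.*

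**Proof.** Partition $\Lambda$ into strata, one of which is $\{0\}$, and put $\rho=d(0,\cdot)$. Consider an analytic arc in $\Lambda$ issuing from $0$, on which $w$ has order $k$. Isotropy gives $\dot a=-\frac12\omega(w,\dot w)=O(s^{2k})$, and $a\equiv0$ if $w\equiv0$. By curve selection,
$$a=o(|w|^2)\quad\text{on }\Lambda\text{ near }0. \tag{9}$$

*Step 1: a nearly radial field on $\Lambda$.* Fix a small $\varepsilon>0$, depending only on $N$. Let $F(y)$ be the set of $v$ such that $(v,0)$ is tangent to the stratum of $y$ and $|v-w|\le\varepsilon|w|$. We claim that Lemma 6 applies near $0$, with $h=0$.

If not, curve selection gives $m$ analytic arcs $y_i(s)$ issuing from $0$, each in one stratum for $s>0$, on which the hypothesis fails for any fixed $L$ once $s$ is small. Let $k_i$ be the order of $w_i$, and put $v_i=s\dot w_i/k_i$. For the constant arc take $k_i=\infty$ and $v_i=0$. Then $v_i=w_i+O(s|w_i|)$, so $v_i\in F(y_i)$ for small $s$.

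If $k_i=k_j$, then (3) follows from (2) and from the bound $|s\dot g|\le C|g|$, valid for analytic $g$. If $k_i\ne k_j$, then $|v_i|+|v_j|\le C|w_i-w_j|$, and (3) is immediate. This contradiction proves the claim.

We obtain a regular field $\xi=(v,0)$ on $\Lambda$ near $0$, tangent to the strata, with $|v-w|\le\varepsilon|w|$.

*Step 2: extension.* The dilations are generated by the regular field $X^0=(w,2a)$. Let $L\ge1$ be a regularity constant of $\xi-X^0=(v-w,-2a)$. Put $\eta=\varepsilon/L$ and $D=|w|^4+a^2$. By (9), we can choose $r>0$ so that $|a|\le\varepsilon\eta\rho^2$ on $E=\Lambda\cap\{D\le r\}$, and so that $\xi$ is defined on a neighbourhood of $E$ in $\Lambda$.

Form the sum (5) for $\xi-X^0$ on $E$, keeping only the terms with $\sigma(c_j)\le\eta\rho(z_j)$. Call the result $G$, and extend $X_G=(v_G,G)$ by $\xi-X^0$ on $E$. This field has compact support and is smooth off $E$. It is locally regular off $0$, since no term is dropped near a point of $E\setminus\{0\}$. We claim that
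$$|v_G|\le C\varepsilon\rho,\qquad |G|\le C\varepsilon\rho^2, \tag{10}$$
with $C$ depending only on $N$.

This is clear on $E$ and at points where no relevant term is kept. At any other point, $\sigma\le C\eta\rho$, and all relevant $\rho(z_j)$ are comparable to $\rho$. So $|T_{z_j}|\le C\varepsilon\eta\rho^2$ there, which gives the bound on $G$. If all relevant terms are kept, the proof of Lemma 7 gives $|v_G|\le C\varepsilon\rho+CL\sigma\le C\varepsilon\rho$. If one is dropped, then $\sigma\ge\eta\rho/C$, and $|v_G|\le C\varepsilon\rho+C\varepsilon\eta\rho^2/\sigma\le C\varepsilon\rho$. This proves (10).

*Step 3: conjugation.* The field $X=X^0+X_G$ equals $\xi$ on $E$, and equals $X^0$ outside a compact set. We have $X^0D=4D$, so (10) gives $3D\le XD\le5D$ when $\varepsilon$ is small. With the estimate of Lemma 8(ii), this shows that $X$ has a complete flow $\varphi_s$, locally bi-Lipschitz off $0$, whose nonzero orbits run from $0$ to infinity.

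For $y\ne0$, the point
$$\Phi(y)=\delta_{e^{-s}}\varphi_s(y)$$
is independent of $s$ for large $s$. The time needed to reach a fixed large level of $D$ tends to infinity exactly when $y\to0$. So, with $\Phi(0)=0$, the map $\Phi$ is a homeomorphism of $J$. It is locally bi-Lipschitz off $0$, and it conjugates $\varphi_s$ to $\delta_{e^s}$.

The field $\xi$ is tangent to the strata and increases $D$. By Peano's theorem and uniqueness, as in Theorem 10, $E$ is invariant in negative time. Put $O=\{D<r\}$. Forward orbits of points of $O\setminus\Lambda$ then avoid $E$, so $\Phi$ is a smooth contactomorphism there. Let $\Sigma$ consist of $0$ and all dilates of the compact set $\Phi(E\cap\{D=r\})$. It is closed, and $\Phi(\Lambda\cap O)=\Sigma\cap\Phi(O)$.

By (2), orbits in $E$ are locally Lipschitz curves for $d$, because $h=0$ on them. Their images $s\mapsto\delta_{e^s}(w,a)$ are then locally Lipschitz too. Since $A(\delta_by,\delta_{b'}y)=(b'^2-b^2)a$, this forces $a=0$. Hence $\Sigma$ is a cone in $\{a=0\}$. □

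## 7 Three examples

**Fact 1.** *Isotropy cannot be dropped from Theorem 10.*

**Proof.** In the standard sphere $S^3\subset\mathbb C^2$, consider the tori $\{|\zeta_1|^2=t\}$, $0<t<1$. On such a torus the contact form is a multiple of $t\,d\vartheta_1+(1-t)\,d\vartheta_2$, where $\vartheta_i=\arg\zeta_i$. Two points are joined in the torus by a $d$-Lipschitz curve exactly when they lie on the same leaf of this linear foliation. A bi-Lipschitz homeomorphism between two tori therefore maps leaves onto leaves. The leaves are compact exactly when $t$ is rational, so the family is trivial over no interval. □

Isotropy is also what is lost in [3, Section 4]. The jet built there from the convex-stable subdifferential contains an arc on which $p=0$ and $u$ varies.

**Fact 2.** *The homeomorphisms in Theorems 10 and 14 cannot in general be $C^1$ diffeomorphisms.*

**Proof.** This is Whitney's four-lines example. Take $N=1$, and let $\Lambda_t$ be the union of the jets of $cx^2/2$ over $[-1,1]$, for $c\in\{0,1,2,t\}$ and $3<t<4$. These are four concurrent segments in the plane $\{a=0\}$, and they project injectively. Their cross-ratio is a $C^1$ invariant, and it varies with $t$. □

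**Fact 3.** *The homeomorphisms in Theorem 14 cannot in general be bi-Lipschitz for the Euclidean distance.*

**Proof.** For $0<t<1$, let $\Lambda_t$ be the union of the jets of $0$, $tx^4/4$ and $x^3/3$ over $[0,\frac12]$. Then $\Gamma_t$ consists of the arcs $p=0$, $p=tx^3$ and $p=x^2$. Let $\psi$ be a Euclidean bi-Lipschitz homeomorphism of the plane that preserves area and orientation, with $\psi(\Gamma_t)=\Gamma_{t'}$.

The map $\psi$ fixes the origin, and it preserves the cyclic order of the arcs and their orders of contact. It therefore maps each arc to the corresponding one. Write $\psi(x,0)=(g(x),0)$, where $g(x)$ is comparable to $x$. The image of the segment from $(x,0)$ to $(x,x^2)$ lies within $O(x^2)$ of $(g(x),0)$. Comparing the areas that this segment cuts off under the two curved arcs gives
$$\frac{x^3}{3}=\frac{g(x)^3}{3}+O(x^4),\qquad \frac{tx^4}{4}=\frac{t'g(x)^4}{4}+O(x^5).$$
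The first relation gives $g(x)/x\to1$, and the second then gives $t=t'$. □
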